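# Dating manuscripts by formulae: optimal accuracy in the Petrie–Kendall model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately a manuscript can be dated when each formula is current during an interval of time and, while current, occurs in manuscripts independently with its own constant probability. We construct a polynomial-time procedure giving simultaneous confidence intervals for the dates, valid for every language of this type. Suppose further that formulae turn over according to a Poisson process with comparable rates at all times, that $M$ manuscripts, $N$ of them dated, are evenly spread, and that the dated ones suffice for rough dating. Then, away from the ends of the period and with failure probability of order $\alpha\le1/M$, the error is of order $\delta+1/N$. Here $\delta\,Q(M\delta)=\log(1/\alpha)$, and $Q(y)$ measures how many of a manuscript's formulae recur in $y$ contemporaries. This order is minimax optimal for every distribution of frequencies on $(0,\frac12]$. For equally frequent formulae we exhibit corpus sizes at which every estimator using only lengths and resemblances to dated manuscripts is worse by a power of the manuscript length.

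## 1. Introduction

Most English charters of the twelfth and thirteenth centuries carry no date, and historians often place them by their wording. Feuerverger, Hall, Tilahun and Gervers [3] automated this practice. They reduced a manuscript to its set of shingles, or short word strings, and averaged the dates of some 3000 dated charters with kernel weights depending on resemblance distance. Their consistency theorem assumes that manuscripts at vanishing distance from the target have, on average, the right date. In their data, however, the mean resemblance for two-word shingles is 0.014, so distances are typically near their maximum.

This leaves three questions. How accurately can a manuscript be dated? Do resemblances attain that accuracy? Can the 5000 undated charters help to date one another? Later work introduced a likelihood method [15] and a method for ordering undated documents [5], but we know of no optimal rate for the problem.

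We answer these questions in the model suggested by the historians' own descriptions, in which a phrase is in currency between two dates [15]. It is the model of Petrie's sequence dating, put into statistical form by Kendall [9]. Related models are used for fossil sites [13], and for the birth and death of words [11]. When no current formula is ever omitted, the order can be read from pairwise overlaps [10, 1]. Recent optimality theory treats either estimation of the permuted mean matrix [4], or recovery of positions from similarities with independent errors [6, 8]; see also [7]. Resemblances do not have independent errors, since those involving a given manuscript all depend on its one selection of formulae.

The results are as follows.

- A sequence of sign tests gives earliest and latest dates for all manuscripts, with guaranteed coverage for every language in the model (Theorem 5.1).
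- Assume regular Poisson turnover, evenly spread dates, and enough dated material for rough dating. At interior dates the procedure then attains the minimax order of error, without being told the frequencies of the formulae (Theorem 5.2 and Corollary 5.4). Apart from a calibration term $1/N$, this order depends on the total number of manuscripts, and would not improve if all the others were dated.
- Suppose turnover is stationary, a manuscript has on average $n$ formulae, all of frequency $p\le\frac12$, and $1\le Np\le n^2$. Then lengths and resemblances to $N$ equally spaced dated manuscripts cannot give an error of smaller order than $n^{-1/2}(Np)^{-1/4}$ (Theorem 5.5). For fixed $p$ and $Np=n$ this is $n^{-3/4}$, whereas our error is $O(n^{-1}\log n)$.

Section 2 sets out the model and Section 3 the procedure. Section 4 evaluates the rates in examples, and Section 5 contains the theorems and their proofs.

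## 2. Formulae, currency and coverage

Rescale the period under study to $[0,1]$. There are $M\ge3$ manuscripts with distinct dates $t_1,\dots,t_M\in[0,1]$, of which $N$ are known. Manuscript $i$ is reduced to its set $X_i$ of formulae, and we put $Y_{iw}=1(w\in X_i)$. Formula $w$ is adopted at time $b_w$, is abandoned at time $d_w$, and has *frequency* $p_w$. It is *current* on $[b_w,d_w]$. The $Y_{iw}$ are independent, with

$$P(Y_{iw}=1)=p_w\,1(b_w\le t_i\le d_w).\tag{2.1}$$

A *language* is a countable family of triples $(b_w,d_w,p_w)$ for which each $X_i$ is almost surely finite. The language is unknown, and the names of the formulae carry no information.

To discuss accuracy we let the triples form a Poisson process with intensity $\Lambda$, and let (2.1) hold conditionally on it. The vocabulary is described by a measure $\nu$ on $(0,\frac12]$ satisfying $0<\int p\,\nu(dp)<\infty$. The basic example is the *stationary language*, in which formulae are adopted at rate $\nu(dp)$ and have standard exponential lifetimes. Its intensity has density $e^{-(d-b)}$ in $b<d$, times $\nu(dp)$.

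Define the *coverage* $Q$, and a function $\Psi$, by

$$Q(y)=\int p\min(1,yp)\,\nu(dp),\qquad \Psi(x)=x\,Q(Mx).$$

In the stationary language $Q(y)$ is, within a factor of 2, the expected number of a manuscript's formulae that recur in at least one of $y$ exact contemporaries. Let $\delta(z)$ be the solution of

$$\Psi\{\delta(z)\}=z.\tag{2.2}$$

For $\lambda\ge1$ we have $Q(y)\le Q(\lambda y)\le\lambda Q(y)$. Hence $\Psi(\lambda x)\ge\lambda\Psi(x)$ and $\delta(\lambda z)\le\lambda\delta(z)$.

## 3. Ordering step

Fix $\alpha\in(0,1)$, and put $z=\log(3M^4/\alpha)$ and $R=\lceil\log_2M\rceil$. Call a finite family of numbers $\xi_w$ *significant* if

$$\sum_w\xi_w>\Big(2z\sum_w\xi_w^2\Big)^{1/2}.\tag{3.1}$$

This is a self-normalised sign test in the sense of Efron [2].

The procedure builds a relation $j\prec i$, read as "$j$ is certified to be earlier than $i$". Initially this is the known order of the dated manuscripts, and after each stage we take its transitive closure. Growing a graph of comparisons in this way is familiar from ranking problems; see Pilliat, Carpentier and Verzelen [12]. Each formula is independently assigned a *level* $g\in\{0,1,\dots\}$ with probability $2^{-g-1}$, and each stage uses a different level.

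The *rough stage* uses level 0. A *block* is a run of consecutive members of the dated sequence. For each undated manuscript $i$, and each pair of equally large blocks $B,B'$ with $B$ wholly earlier than $B'$, put

$$\xi_w=Y_{iw}\{1(w\text{ occurs in }B')-1(w\text{ occurs in }B)\}.\tag{3.2}$$

If $(\xi_w)$ is significant, certify that the first member of $B$ is earlier than $i$. If $(-\xi_w)$ is significant, certify that $i$ is earlier than the last member of $B'$.

The *refining stages* use levels $R,R-1,\dots,1$, in that order. Consider an ordered pair $(j,i)$ of distinct manuscripts. Let $\mathcal E$ and $\mathcal L$ be the sets of other manuscripts, dated or not, that were certified before this stage to be respectively earlier than both and later than both. Let $c_w$ be the number of members of $\mathcal L$ containing $w$. For $h=2^{-1},\dots,2^{-R}$ put

$$\psi_w=1(w\text{ occurs in no member of }\mathcal E)\,\min(1,hc_w),\qquad \xi_w=\psi_w(Y_{iw}-Y_{jw}).\tag{3.3}$$

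Certify $j\prec i$ if $(\xi_w)$ is significant for some $h$.

The first factor in $\psi_w$ selects formulae that appear to be new. The second favours those that later become common. It also vanishes unless $w$ is known to survive until after both manuscripts, and this is what makes the test valid.

The *date interval* of an undated manuscript runs from the latest known date certified to precede it, or 0 if there is none, to the earliest known date certified to follow it, or 1 if there is none. At most $2MN^3+M^2R^2\le3M^4$ tests are made, so the running time is polynomial in the size of the corpus. Only $\alpha$ has to be chosen.

## 4. Application to particular vocabularies

### 4.1. Formulae of equal frequency

Take the stationary language, with all frequencies equal to $p$ and on average $n$ formulae per manuscript. Then $Q(y)=n\min(1,yp)$, and

$$\delta(z)=\max\Big\{\frac zn,\ \Big(\frac z{Mnp}\Big)^{1/2}\Big\}.$$

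Let the dates be equally spaced, and take $\alpha=1/M$. Two cases illustrate the theorems of Section 5.

First let $p$ be fixed and $Np=n$, with only the target undated. The procedure has error $O(n^{-1}\log n)$. By Theorem 5.5, kernel smoothing of resemblances has error at least of order $n^{-3/4}$, whatever kernel and bandwidth are specified.

Next let $p=1/n$ and $N=n$. By Theorem 5.3, any method that uses only the target and the dated manuscripts has error at least of order $n^{-1/2}$. Adding $n^2$ undated manuscripts reduces the error to $O(n^{-1}\log n)$.

### 4.2. Power laws, and limits of the model

Let $\nu(dp)=Kp^{-1-s}dp$ on $[p_0,\frac12]$, where $1<s<2$. Then $Q(y)\asymp Ky^{s-1}$ for $4\le y\le1/p_0$. While $M\delta(z)$ lies in that range,

$$\delta(z)\asymp(z/K)^{1/s}M^{-(s-1)/s}.$$

Thus the benefit of enlarging the corpus is governed by the supply of rare formulae.

These are statements about orders of magnitude in an idealised model. It omits gradual changes of frequency, systematic differences of length, and dependence between overlapping shingles. Our constants are large, and we have not applied the procedure to the charters.

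## 5. Theoretical properties of the procedure

### 5.1. Validity

The first result needs no assumption beyond (2.1).

**Theorem 5.1.** *For every language and every set of distinct dates, with probability at least $1-\alpha$ all certifications are true. In that case every date interval contains the true date.*

To prove this, fix the language and the levels. We show that, if all earlier stages were correct, a given test makes a false certification with conditional probability at most $e^{-z}$. The theorem follows by summing over the tests.

In (3.2), suppose $t_i$ precedes the first date of $B$. A formula of $X_i$ that is current at some date of $B'$ is current throughout $B$. It is therefore at least as likely to occur in $B$ as in $B'$, and these two events are independent. Given $X_i$ and all the $|\xi_w|$, the signs of the nonzero $\xi_w$ are independent, each being positive with probability at most $\frac12$. Lemma A.1 gives the bound. The test based on $(-\xi_w)$ is symmetric.

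In (3.3), suppose $t_i<t_j$. Condition on the earlier stages, on all manuscripts other than $i$ and $j$, and on all the $|Y_{iw}-Y_{jw}|$. If $\psi_w>0$ then $w$ is current at some time after $t_j$. So either $w$ is not current at $t_i$, and $\xi_w\le0$, or it is current at both dates, and $\xi_w$ is symmetric. Lemma A.1 applies again. ∎

### 5.2. Accuracy

Let the language be Poisson. Given $A\ge4$, $\gamma\ge1/M$ and $\gamma_0>0$, write C for the following conditions.

(C1) Among formulae with $d-b\ge1/A$, the intensities of $(b,p)$ and of $(d,p)$ are each at least $A^{-1}dt\,\nu(dp)$ on $[0,1]\times(0,\frac12]$.

(C2) The intensity of $(b,p)$ is at most $A\,dt\,\nu(dp)$ on that set. For each $t\in[0,1]$, the intensity of $p$ among formulae current at $t$ is at most $A\nu$.

(C3) Each closed subinterval of $[0,1]$ of length $y\ge\gamma$ contains at least $My/A$ dates. Each of length $y\ge\gamma_0$ contains at least $Ny/A$ known dates.

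The stationary language satisfies (C1) and (C2) with $A=4$. In general the rate of change may vary over time, and lifetimes need not be exponential.

**Theorem 5.2.** *There is a constant $C_A$, depending only on $A$, with the following property. Assume* C*, together with $\gamma_0\le1/C_A$ and $Q(N)\ge C_Az$. Put $\Delta=C_A\{\delta(z)+\gamma\}$. Then with probability at least $1-3\alpha$:*

*(a) all certifications are true;*

*(b) any two manuscripts whose dates differ by at least $\Delta$, one of them lying in $[1/A,1-1/A]$, are ordered by $\prec$;*

*(c) for each undated manuscript with date in that range, both ends of the date interval are within $\Delta+\gamma_0$ of the true date.*

The condition on $Q(N)$ asks that a manuscript share a logarithmic number of formulae with the dated material. We do not claim that it is necessary. If $Q(1)\ge C_Az$, a bounded number of well-spread known dates suffices for (b).

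For the proof, note that the formulae of level $g$, marked by their occurrences, form a Poisson process with intensity $2^{-g-1}\Lambda$, independently for different $g$. For a given test write $\mu=E\sum\xi_w$ and $v=E\sum\xi_w^2$, conditionally on the earlier stages. We identify tests to which Lemma A.2 applies as long as nothing has yet gone wrong. Each fails to be significant with probability at most $2e^{-z}$. With Theorem 5.1, this gives total failure probability at most $3\alpha$.

*The rough stage.* Let $x_0$ be the largest power of $\frac12$ not exceeding $1/(8A)$, and put $\epsilon=x_0/8$. We may assume $\gamma_0\le\epsilon$. Take an undated manuscript with date $t\ge3\epsilon$. By (C3) there are blocks $B$ in $[t-3\epsilon,t-2\epsilon]$ and $B'$ in $[t-\epsilon,t]$, each of size $q=\lceil N\epsilon/A\rceil$.

A formula current at $t$ and at some date of $B$ is current throughout $B'$. Hence every formula contributes nonnegatively to $\mu$. One adopted in $(t-2\epsilon,t-\epsilon]$, with lifetime at least $1/A$, contributes $p\{1-(1-p)^q\}\ge\frac12p\min(1,qp)$. So (C1) and (C2) give

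$$\mu\ge\frac{\epsilon}{4A}\,Q(q),\qquad v\le A\,Q(q).$$

Since $Q(q)\ge(\epsilon/A)Q(N)$, Lemma A.2 applies when $C_A$ is large. The manuscript is thus certified to be later than a dated one with date at least $t-3\epsilon$.

Reversing time, and using the part of (C1) concerning $d$, each undated manuscript with date $t\le1-3\epsilon$ is certified to be earlier than a dated one with date at most $t+3\epsilon$. By transitivity, all pairs whose dates differ by at least $x_0$ are now ordered.

*One refining stage.* Let $H(x,a)$ be the statement that $\prec$ orders every pair whose dates differ by at least $x$ and of which at least one has date in $[a,1-a]$. Suppose $H(x,a)$ holds before the stage of level $g$, where $x$ is a power of $\frac12$, $\gamma\le x\le x_0$ and $a\ge1/(2A)$. Put $\pi=2^{-g-1}$. We show that $H(x/2,a+x)$ holds after the stage, provided

$$\pi\Psi(x)\ge10^6A^9z.\tag{5.1}$$

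It suffices to treat pairs with $x/2\le t_i-t_j<x$ and both dates in $[a,1-a]$. For such a pair, $\mathcal E$ contains all manuscripts with dates at most $t_j-x$, and $\mathcal L$ contains all with dates at least $t_i+x$. Take $h=x$ in (3.3), and write $r=Mp$.

A formula with $\psi_w>0$ is current at some time after $t_i$. Hence only formulae adopted in $(t_j,t_i]$ contribute to $\mu$, and they do so nonnegatively. These do not occur in $\mathcal E$. If their lifetime is at least $1/A$, they are current throughout $[t_i+x,\,t_j+1/(2A)]$. This subinterval of $[0,1]$ has length at least $1/(4A)$, and so contains $m_0\ge M/(4A^2)$ members of $\mathcal L$. For such a formula,

$$E\psi_w\ge1-Ee^{-xc_w}\ge1-e^{-m_0px/2}\ge\frac{\min(1,xr)}{16A^2}.$$

By (C1),

$$\mu\ge\frac{\pi\Psi(x)}{32A^3}.\tag{5.2}$$

To bound $v$, observe that $E(Y_{iw}-Y_{jw})^2\le2p$, and that it vanishes unless $b\le t_i$ and $d\ge t_j$. Divide these formulae into three groups.

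- Those with $t_j-2x<b\le t_i$ have intensity at most $3Ax\,\nu$.
- One with $0\le b\le t_j-2x$ is absent from $\mathcal E$ with probability at most $\exp\{-r(t_j-x-b)/A\}$, by (C3).
- Those with $b<0$ are current at 0, so have intensity at most $A\nu$. Each is absent from $\mathcal E$ with probability at most $\exp\{-r/(4A^2)\}$.

Integrating over $b$ with the help of (C2), the intensity of relevant formulae absent from $\mathcal E$ is at most $5A^3\{x+\min(1,1/r)\}\,\nu(dp)$.

Given a formula's triple, its count $c_w$ is independent of its occurrences in $\mathcal E$, $X_i$ and $X_j$. Moreover $E\min(1,xc_w)^2\le\min\{1,x^2(r+r^2)\}$. Checking the cases $r\le1$, $1<r\le1/x$ and $r>1/x$ shows that

$$\{x+\min(1,1/r)\}\min\{1,x^2(r+r^2)\}\le4x\min(1,xr).$$

Therefore

$$v\le40A^3\pi\Psi(x).\tag{5.3}$$

By (5.1)–(5.3), Lemma A.2 applies with $\kappa=1280A^6$, and the pair is ordered.

*The iteration.* Let $x_*$ be the least integer power of 2 that is at least $\max\{\delta(2\cdot10^6A^9z),\gamma\}$. For large $C_A$ we have $x_*\le\Delta$. If $x_*\ge x_0$, the rough stage already gives (b).

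Otherwise $x_0=2^{g_0}x_*$ with $1\le g_0\le R$, and $H\{x_0,1/(2A)\}$ holds before the stage of level $g_0$. For $g=g_0,\dots,1$, apply the preceding step with $x=2^gx_*$. Condition (5.1) holds every time, because

$$2^{-g-1}\Psi(2^gx_*)\ge\tfrac12\Psi(x_*).$$

The margin $a$ grows in total by less than $2x_0\le1/(4A)$. We arrive at $H(x_*,1/A)$, which implies (b). Part (c) follows, since every subinterval of length $\gamma_0$ contains a known date. ∎

### 5.3. Optimality

The matching lower bound holds even if $\Lambda$ and all other dates are known.

**Theorem 5.3.** *Let the language be stationary, and let $M-1$ manuscripts have the known dates $j/(M-1)$, $1\le j\le M-1$. Let $0\le t<t'\le1$. In any test of whether the remaining manuscript has date $t$ or $t'$, the two error probabilities sum to at least $\frac12\exp\{-300\,\Psi(t'-t)\}$.*

To see this, put $x=t'-t$ and $m=M-1$, and reveal also the frequency of each observed formula. Fix $p$, and write $r=mp$. For $S\subseteq\{1,\dots,m\}$, let $f_S(b,d)$ be the probability that a formula current on $[b,d]$ occurs in exactly the dated manuscripts $S$. Let $k_S$, $u_S$ and $u'_S$ be the integrals of $f_S(b,d)e^{-(d-b)}$ over the respective regions

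$$\{b\le t,\ d\ge t'\},\qquad\{b\le t\le d<t'\},\qquad\{t<b\le t'\le d\}.$$

Then $\sum k_S=e^{-x}$ and $\sum u_S=\sum u'_S=1-e^{-x}\le x$.

The data form a Poisson process. Formulae with pattern $S$ that occur in the target have intensity $p(k_S+u_S)\nu(dp)$ under $t$, and $p(k_S+u'_S)\nu(dp)$ under $t'$. For those that do not occur in it, the two intensities differ by the same amount and, since $p\le\frac12$, are at least as large. Thus the squared Hellinger distance between the intensities is at most

$$2\int p\,\chi(p)\,\nu(dp),\qquad\chi(p)=\sum_S\frac{(u_S-u'_S)^2}{2k_S+u_S+u'_S}.$$

By the facts in the Appendix, it is enough to show that $\chi(p)\le134\,x\min(1,xr)$. Always $\chi\le2x$, so assume $xr\le1$.

An interval of length $y$ contains at most $my+1$ known dates, and $1-p\ge4^{-p}$. Hence, for $d\ge t'$,

$$f_S(b,d)\le8f_S(t,d)\quad(t<b\le t'),\qquad f_S(b,d)\ge\tfrac12e^{-2r(t-b)}f_S(t,d)\quad(b\le t).$$

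With $F=e^t\int_{t'}^\infty f_S(t,y)e^{-y}\,dy$, these give $u'_S\le16xF$ and $k_S\ge F/\{4(1+r)\}$. So $u'_S\le64x(1+r)k_S$, and by reflection the same is true of $u_S$. The term of $\chi$ indexed by $S$ is therefore at most $32x(1+r)(u_S+u'_S)$.

If $r\ge1$, summation gives $\chi\le128x^2r$. If $r<1$, each of $\sum_{S\ne\emptyset}u_S$ and $\sum_{S\ne\emptyset}u'_S$ is at most $xr$, so nonempty patterns contribute at most $128x^2r$. As the two totals are equal, $|u_\emptyset-u'_\emptyset|\le xr$. Also $k_\emptyset\ge e^{-1}(1-p)^m\ge1/(4e)$, so the empty pattern contributes at most $6x^2r$. ∎

**Corollary 5.4.** *Fix $\nu$, and take $A=8$, $\gamma=4/M$ and $\gamma_0=4/N$. Assume $\alpha\le1/M$, $C_0\le N<M$ and $Q(N)\ge C_0z$, for a sufficiently large absolute constant $C_0$. Let $e_*$ be the infimum of the errors that an estimator can guarantee with probability $1-3\alpha$, for an undated manuscript with date in $[\frac18,\frac78]$, uniformly over intensities and dates satisfying* C*. Then, with absolute implied constants,*

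$$e_*\asymp\delta\{\log(1/\alpha)\}+1/N.$$

The upper bound is Theorem 5.2(c), since $z\le6\log(1/\alpha)$.

For the lower bound, take the configuration of Theorem 5.3. Disclose only $N$ of its dates, chosen to leave no gap longer than $2/N$. Then C holds even with $A=4$, $\gamma=2/M$ and $\gamma_0=2/N$. Put $x=\delta\{\log(1/\alpha)\}/1000$. This is at most $1/1000$, because $\Psi(1)\ge Q(N)\ge z$. For two interior dates $x$ apart, the error probabilities sum to at least $\frac12\alpha^{3/10}>6\alpha$. Hence $e_*\ge x/2$.

Next, some subinterval of $[\frac14,\frac34]$ of length $G\ge1/(2N+2)$ has no disclosed date in its interior. Place the target at, or arbitrarily near, its midpoint. Apply to all dates, and to all times of adoption and abandonment, the continuous time change with slopes $\frac32$ and $\frac12$ on the two halves of this interval that is the identity elsewhere. The law of the data is unchanged, and C still holds after doubling $A$, $\gamma$ and $\gamma_0$. The midpoint moves by $G/4$, so $e_*\ge G/8$. ∎

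### 5.4. Information lost by resemblances

The resemblance of $X$ and $X_j$ is $|X\cap X_j|/|X\cup X_j|$. It is determined by the data allowed in the following theorem.

**Theorem 5.5.** *Let the language be stationary, with common frequency $p\le\frac12$ and on average $n$ formulae per manuscript. Let $X_1,\dots,X_N$ have the known dates $j/N$, and assume $1\le Np\le n^2$. Consider any estimator of the date of a further manuscript $X$ that depends only on $|X|$ and the pairs $(|X_j|,|X\cap X_j|)$, $1\le j\le N$. For some date in $[\frac12,\frac34]$ its error is, with probability at least $\frac14$, at least*

$$c\,n^{-1/2}(Np)^{-1/4},$$

*where $c>0$ is an absolute constant.*

This covers the smoother of [3] for one shingle order, with any kernel, bandwidth and number of neighbours fixed in advance or computed from these data. It does not cover methods, including cross-validation, that also use overlaps between other pairs of manuscripts.

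The proof hides a change of date inside a local change of time scale. Put

$$t=\tfrac12,\qquad\beta=\tfrac12(Np)^{-1/2},\qquad x=c_1n^{-1/2}(Np)^{-1/4},\qquad t'=t+x,$$

where $c_1\le\frac14$. Then $x\le\beta/2$. Let $\tau$ be the identity outside $J=[t-\beta,t+\beta]$, map $t$ to $t'$, and be linear on each half of $J$. Its slopes there are $1\pm x/\beta$, and it moves no point by more than $x$. Below, $C$ denotes absolute constants.

Give each formula an independent coin, with success probability $p$, which decides whether it enters $X$ if current at the date of $X$. The successes and failures form independent Poisson processes $\Pi_1$ and $\Pi_0$. The first has intensity $ne^{-(d-b)}$, and the second at least this. Let $\tau\Pi_1$ be obtained by applying $\tau$ to all endpoints in $\Pi_1$. We compare three experiments, each using $\Pi_0$:

1. date $t$, with $\Pi_1$;
2. date $t'$, with $\tau\Pi_1$;
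3. date $t'$, with $\Pi_1$.

The intensities of $\tau\Pi_1$ and $\Pi_1$ agree except on formulae with an endpoint in $J$. These have mass at most $4n\beta$, and there the ratio of the intensities is $1+O(x/\beta)$. So the squared Hellinger distance is at most $Cnx^2/\beta=2Cc_1^2$. Experiments 2 and 3 are therefore within total variation distance $Cc_1$.

To compare experiments 1 and 2, condition on $\Pi_0$ and $\Pi_1$. The same formulae belong to $X$ in both, so $|X|$ is the same. The counts $|X\cap X_j|$ and $|X_j\setminus X|$, for $1\le j\le N$, are independent binomial variables with success probability $p$. Their numbers of trials are the numbers of formulae, respectively inside and outside $X$, that are current at $j/N$.

These numbers agree in the two experiments unless $j/N\in J$. In that case they differ by at most $D_j$, the number of points of $\Pi_1$ with an endpoint between $j/N$ and $\tau^{-1}(j/N)$. This is Poisson with mean at most $2nx$. In both experiments the numbers of trials are at least $Z_1$ and $Z_0$ respectively, where $Z_k$ counts the points of $\Pi_k$ whose interval contains $J$ in its interior. Each $Z_k$ is independent of $D_j$, and is Poisson with mean at least $n/e$. Thus $E(Z_k+1)^{-1}\le e/n$.

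The chi-squared divergence of $\mathrm{Bin}(k,p)$ from $\mathrm{Bin}(k+1,p)$ is $p/\{(k+1)(1-p)\}$. By the triangle inequality for Hellinger distance,

$$H^2\{\mathrm{Bin}(k,p),\mathrm{Bin}(k',p)\}\le\frac{2p\,(k-k')^2}{\min(k,k')+1}.$$

Since $N\beta\ge1$, at most $3N\beta$ known dates lie in $J$. The expected squared Hellinger distance between the conditional laws is consequently at most

$$CN\beta p\,(nx^2+x)\le C(c_1^2+c_1),$$

where we used $Np\le n^2$.

For small $c_1$, experiments 1 and 3 are within total variation distance $\frac12$. Any estimator then errs by at least $x/2$, with probability at least $\frac14$, at one of $t$ and $t'$. ∎

## Appendix A: Probability inequalities

Write $W=\sum\xi_w$ and $U=\sum\xi_w^2$.

**Lemma A.1.** *If, given the $|\xi_w|$, the nonzero terms have independent signs, each positive with probability at most $\frac12$, then (3.1) has probability at most $e^{-z}$.*

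Conditionally, $Ee^{\theta W}\le\prod\cosh(\theta|\xi_w|)\le e^{\theta^2U/2}$ for $\theta>0$. If $U=0$ then (3.1) fails. Otherwise apply Markov's inequality with $\theta=(2z/U)^{1/2}$. ∎

**Lemma A.2.** *Let the $\xi_w$ be the points of a finite Poisson process on $[-1,1]$, with $EW=\mu$ and $EU=v$. If $\kappa\ge1$, $v\le\kappa\mu$ and $\mu\ge20\kappa z$, then (3.1) has probability at least $1-2e^{-z}$.*

The exponential formula for Poisson processes gives $Ee^{-\theta W}\le e^{-\theta\mu+\theta^2v}$ for $0\le\theta\le1$, and $Ee^U\le e^{2v}$. Taking $\theta=1/(4\kappa)$ yields $P(W\le\mu/2)\le e^{-\mu/(16\kappa)}\le e^{-z}$. Also $P(U\ge2v+z)\le e^{-z}$. Off these two events,

$$2zU<4\kappa z\mu+2z^2\le\mu^2/4<W^2,$$

and $W>0$. ∎

We also use the following standard facts [14, 16]. For measures $P$ and $P'$, put $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For probability measures, $H^2$ is at most the chi-squared divergence and is subadditive over products, and total variation distance is at most $H$. Poisson processes with intensities $\lambda$ and $\lambda'$ have Hellinger affinity $\exp\{-H^2(\lambda,\lambda')/2\}$. Their laws are therefore within total variation distance $H(\lambda,\lambda')$, and the error probabilities of any test between them sum to at least $\frac12\exp\{-H^2(\lambda,\lambda')\}$.
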